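# Approaching the Robust Influence Optimum of Any Undirected Network with About √(nK) Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In exploratory influence maximization, a planner must choose $K$ seeds in a network of $n$ people whose ties can be learned only by interviewing them. Wilder, Immorlica, Rice, and Tambe showed that this problem is intractable on general graphs and gave an algorithm for block models. We remove the model assumption by comparing against the *robust optimum*: the best influence that remains possible after an adversary deletes an $\epsilon$ fraction of the ties, weighted by strength. For independent cascades on every undirected network, with tie strengths revealed by the interviews, $O_\epsilon(\sqrt{nK}\log^3 n)$ queries suffice to come within $\epsilon n$ of this benchmark. No factor of $1-1/e$ is lost, and the running time is polynomial once $n/K$ exceeds a constant depending on $\epsilon$. For small $\epsilon$, $K\ge2$ and large $n/K$, we show that $\Omega(\sqrt{nK})$ queries are necessary. On supercritical block models with $K$ equal isolated communities and superlogarithmic degrees, the algorithm comes arbitrarily close to the true optimum.

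## 1 Introduction

An outreach program that recruits peer leaders pays for each interview it uses to map its population. Wilder et al. (2018) introduced *exploratory influence maximization* to ask how few interviews suffice. They proved that general graphs require nearly linearly many. Their ARISEN algorithm needs only polylogarithmically many, but its guarantee assumes a stochastic block model with known parameters, and its approximation ratio is at most about $1-1/e$. Later guarantees for general graphs (Eckles et al. 2019) can require visiting a constant fraction of the population. This leaves open what a small survey can achieve on a network that follows no model.

In the hard instances of both papers, the optimum is either tiny or hinges on a handful of ties. We show that these are the only obstacles to a sublinear survey. Let $OPT_\epsilon$ be the influence that a fully informed planner can still obtain after the most damaging deletion of an $\epsilon$ fraction of the ties. Even a complete census cannot promise more than $OPT_\epsilon$ if that fraction of its reported ties may be spurious.

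We make three contributions. *First*, we present CANVASS, which obtains influence $OPT_\epsilon-\epsilon n$ on every undirected network using $O_\epsilon(\sqrt{nK}\log^3n)$ queries (Theorem 2). It assumes nothing about degrees, expansion or communities. Edges may have different transmission probabilities, provided that queries reveal them. *Second*, we prove that $\Omega(\sqrt{nK})$ queries are needed for this guarantee when $\epsilon$ is small, $K\ge2$ and $n/K$ is large (Theorem 1). The hard instance is a block model on which smaller surveys cannot substantially beat the ratio $1-(1-1/K)^K$. *Third*, on supercritical block models with $K$ equal isolated communities and superlogarithmic degrees, CANVASS attains a ratio arbitrarily close to 1 against the true optimum (Theorem 3).

These results are asymptotic. The hidden constant is $\exp(\mathrm{poly}(1/\epsilon))$, and the guarantee is informative when a constant fraction of the population can be reached.

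## 2 Exploratory influence maximization

**Influence maximization:** Let $G=(V,E)$ be a simple undirected graph on $n\ge 2$ nodes. Each edge has a probability $q_e\in(0,1]$, which we also call its *weight*. Write $q(F)=\sum_{e\in F}q_e$ and $M=q(E)$, and let $\partial A$ denote the edges leaving a node set $A$. The *live graph* $\omega$ contains each edge independently with probability $q_e$. In the independent cascade model (Kempe, Kleinberg, and Tardos 2003), the influence $f(S)$ is the expected number of nodes connected to $S$ in $\omega$. Let $OPT(G)=\max_{|S|\le K}f(S)$.

**Local information:** We use Jump-Crawl queries (Brautbar and Kearns 2010). A query visits either a uniformly random node or a neighbor of a visited node. It returns that node's neighbors and the weights of its edges. Initially, the algorithm knows only $n$, $K$ and $\epsilon$.

**Objective:** The *robust optimum* is
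$$OPT_\epsilon(G)=\min\{OPT(G-F): F\subseteq E,\ q(F)\le\epsilon M\}.$$
When all weights are equal, $F$ is any $\epsilon$ fraction of the edges. The benchmark chooses its seeds after seeing $F$. We seek $S$ with $f(S)\ge OPT_\epsilon-\epsilon n$.

Neither relaxation can be dropped. Without deletions, the $\Omega(n^2)$ edge-query bound of Eckles et al. (2019), which tolerates additive error, implies an $\Omega(n)$ node-query bound. Without additive error, the example of Wilder et al. (2018), a clique of size $\log n$ among isolated nodes, remains hard.

**Stochastic Block Model:** In $\mathrm{SBM}(K,s,d)$, the $n=Ks$ nodes are split uniformly at random into $K$ communities of size $s$. Pairs within a community are adjacent independently with probability $d/s$, and there are no other edges. All edges have the same weight $q$. Our main theorem does not use this model.

**Hardness result:** We first show what is impossible.

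**Theorem 1.** *For every $\xi\in(0,1/4)$ there is $c>0$ such that the following holds in $\mathrm{SBM}(K,s,d)$ with $q=1$, $K\ge2$ and $32/\xi\le d\le c\sqrt s$.*

*(a) If $\epsilon\le\xi^2/2$, then $\mathbb E[OPT_\epsilon]\ge(1-3\xi)n$.*

*(b) Every algorithm with expected query cost at most $c\sqrt{nK}/d$ has $\mathbb E[f(S)]\le(1-(1-1/K)^K+4\xi)n$.*

Taking $\xi=1/50$ and $d=1600$ leaves a gap of at least $0.11n$. Hence our objective requires $\Omega(\sqrt{nK})$ queries.

*Proof.* (a) Call a community *$\xi$-expanding* if every split with both sides of size at least $\xi s$ is crossed by at least $\xi ds/4$ edges. By Chernoff and union bounds, this fails with probability at most $2^se^{-\xi ds/16}\le e^{-s}\le\xi$.

An expanding community that loses fewer than $\xi ds/4$ edges retains a component of size at least $(1-\xi)s$. The communities that lose more contain at most $4\epsilon|E|/(\xi d)$ nodes, which is at most $\xi n$ in expectation. Seeding the largest remaining component of each community proves (a).

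(b) Allow the algorithm to query any node by name, and make it query its seeds. Its expected cost is now at most $2cK\sqrt s/d$. Let $r=\min(K,\lceil1/\xi\rceil)$ and let $U$ be the union of the first $r$ communities. By symmetry, it suffices to bound the expected fraction of these communities that are seeded. Also by symmetry, $U$ receives in expectation at most $r$ seeds and $2cr\sqrt s/d$ queries. For small $c$, it therefore receives more than $j_0=\lfloor\sqrt{\xi s}/(d+1)\rfloor$ queries with probability at most $\xi$. In that case, stop the algorithm with no seeds.

Condition on $U$ and the graph outside it, and consider the following ideal process. Querying an unseen node of $U$ starts a new tree, which gets an independent uniform label in $\{1,\dots,r\}$. Each newly queried node gets $\mathrm{Bin}(s,d/s)$ uniformly random unseen neighbors, which inherit its label.

Suppose that $z$ nodes of $U$ have been seen, and condition on their communities. The community of an unseen node is then within total variation $z/s$ of uniform. Of the $s$ potential neighbors of a queried node, at most $z+1$ have been seen. So the real and ideal answers can be coupled with failure probability at most $(d+1)(z+1)/s$. After $j$ ideal queries, $\mathbb E z\le j(d+1)$. The total failure probability is thus at most $(d+1)^2j_0^2/s\le\xi$.

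In the ideal process the labels are independent of the algorithm's observations. Hence $k$ seeds in $U$ cover an expected fraction at most $\psi(k)=1-(1-1/r)^k$. Passing to the ideal process and back, and using concavity, bounds the real fraction by $\mathbb E\psi(k)+3\xi\le\psi(r)+3\xi$. Finally, $\psi(r)\le1-(1-1/K)^K+\xi$, because $(1-1/r)^r\ge(1-1/r)/e$. □

## 3 Related work

The closest general guarantee is that of Eckles et al. (2019). For uniform $q$, they obtain $(1-1/e)OPT-\epsilon n$ with $\tilde O_\epsilon(qn^2+\sqrt q\,n^{1.5})$ edge queries. Their benchmark is the true optimum, and they explore cascades up to size about $n/K$ from each of at least $K$ roots. We borrow their use of sampled nodes to measure influence and of a few random seeds to cover very large cascades. Algorithms that read the whole graph run in nearly or almost linear time (Borgs et al. 2014; Seddighin 2026; Zhang 2026). Against the true optimum, the undirected problem is APX-hard even with full information (Schoenebeck and Tao 2020).

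Alimohammadi, Borgs, and Saberi (2022) estimate outbreak sizes from constantly many local samples. They assume large-set expansion, bounded average degree and a local limit. Our Lemma 4 adapts the sprinkling arguments of Ajtai, Komlós, and Szemerédi (1982) and Alon, Benjamini, and Stacey (2004) to arbitrary degrees and adversarial deletions.

Random walk collisions, birthday lower bounds and guarantees up to edge deletions come from property testing (Goldreich and Ron 1999; 2002). For bounded-degree graphs that split into $K$ expanders of comparable size, Kapralov, Kochetkova, and Wrzos-Kaminska (2026) build a clustering oracle in time $\sqrt{nK}$ times a small power of $n$. Kapralov and Kochetkova (2026) allow arbitrary noise around the expanders. An extra power of $n$ is unavoidable for clustering (Chiplunkar et al. 2018). We avoid it because a planner never needs to tell apart two communities that cascades reliably join.

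## 4 The CANVASS algorithm

CANVASS (*Collisions of Anchored Nodes for Valuing And Selecting Seeds*) samples $O_\epsilon(K)$ nodes and sorts them into groups that tend to join the same outbreak. It then divides its seeds among the groups.

If random walks from two nodes collide in a simulated live graph, the nodes are certainly connected there. About $\sqrt{n/K}$ walks per node turn out to be enough. The difficulty is that any given node may miss the outbreak in many simulations. We therefore represent each node by an *anchor*, a nearby node that does lie in a sizable cascade. Two nodes are grouped if their anchors are linked by collisions in every simulation.

**Parameters:** Let $\delta$ be a sufficiently small constant multiple of $\epsilon^2$, with $b=1/\delta$ an integer. Set
$$T=K\delta^{-8},\qquad N=2\delta^{-11},\qquad J=2\lceil\delta^{-2}\ln(2N/\delta)\rceil,\qquad \ell=(J/\delta)^2,$$
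$$\alpha=\frac{\delta}{J\ell^2},\qquad \eta=\frac{\delta}{J(N+1)},\qquad W=\frac{8}{\eta^{2}}\sqrt{\frac n{2T}}.$$
Lemma 4 supplies constants $R$ and $1/\kappa$ of size $\exp(\mathrm{poly}(1/\epsilon))$. Lemma 2 supplies $a=\Theta(\kappa^2/\log^3n)$.

We assume that $n/K\ge\Gamma_0$, where $\Gamma_0$ is a sufficiently large polynomial in $R$, $1/\kappa$ and $1/\delta$. Otherwise, CANVASS surveys the whole graph with $O(n\log n)$ expected jumps and finds the optimum by exhaustive search. Constants in $O(\cdot)$ are absolute.

### Forming groups

A *$p$-walk* stops with probability $p$ before each step. On $G$, it chooses an incident edge with probability proportional to its weight. On $\omega$, it chooses uniformly. At an isolated node it stays in place.

At the outset, each edge is placed in a *reserve* independently with probability $\delta$. Let $G^-$ be the rest of the graph. Given a live graph $\omega$, call a node *large* if its component in $\omega^-=\omega\cap G^-$ has at least $R$ nodes. Let $L$ be the set of large nodes and define
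$$\theta(B)=\Pr[B\cap L\ne\emptyset\mid G^-].$$
All edge coins are flipped when first needed and then remembered. Testing whether a node is large takes at most $R$ queries.

The sample consists of $2T$ independent *points*, counted with repetition. Of these, $T$ are *tests*, which are uniformly random nodes. The other $T$ are *candidates*, which are endpoints of $\delta^2$-walks on $G$ from uniformly random nodes.

**Algorithm 1** TRIAL

1. Draw a fresh live graph $\omega$ and a uniform threshold $\tau\in(0,1]$.
2. From each sampled node $v$, run $\ell$ independent $(1/\ell)$-walks on $G$. Let $\hat h(v)$ be the fraction that visit $L$, counting the starting node.
3. If $\hat h(v)<\tau$, then $v$ is *unanchored*. Otherwise, its *anchor* is the first large node on the first of these walks that visits $L$.
4. For each anchored point, run $\mathrm{Poisson}(2W)$ independent $a$-walks on $\omega$ from its anchor. Link two points if they have walks with the same endpoint.
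5. Return the components of the link graph as *blocks*. The unanchored points form one further block.

A large node is its own anchor. Thus **two large points in the same block are connected in $\omega$.**

### Choosing the seeds

**Algorithm 2** CANVASS

1. Draw the reserve and the sample, and run TRIAL $J$ times. Points that share a block in every trial form a *group*.
2. Using $O(\delta^{-3}\log n)$ further live graphs, form empirical estimates $\hat\theta(B)$ for sets of at most $b$ points. For each group $Q$, let $\hat\gamma(Q)=\frac nT\sum_{\text{tests }x\in Q}\hat\theta(x)$.
3. For groups with $|Q|\le N$, choose $B_Q\subseteq Q$ with $|B_Q|\le b$ and $\sum_Q|B_Q|\le K-\lfloor\delta K\rfloor$ to maximize
$$\mathrm{Val}=\sum_{|Q|>N}\hat\gamma(Q)+\sum_{|Q|\le N}\hat\gamma(Q)\,\hat\theta(B_Q).$$
4. Let $Z$ consist of $\lfloor\delta K\rfloor$ tests chosen independently and uniformly. Return $S=Z\cup\bigcup_QB_Q$ and the estimate $\hat f=\mathrm{Val}-\epsilon n/2$.

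By Hoeffding's inequality, all estimates in Line 2 are within $\delta$ of the truth with probability at least $1-\delta$. Since $\mathrm{Val}\le n$, replacing $\hat\theta$ by $\theta$ costs $O(\delta)n$ in expectation. We make this replacement throughout the analysis.

**Proposition 1.** *For some $\Gamma=\exp(\mathrm{poly}(1/\epsilon))$, the expected query cost is at most $\Gamma\sqrt{nK}\log^3n$. If $K\le n/\Gamma$, the expected running time is at most $\Gamma\cdot\mathrm{poly}(n)$.*

*Proof.* A trial costs $O(T\ell^2R+TW/a)$ expected queries, and Line 2 costs $O(TR\delta^{-3}\log n)$. If $n/K<\Gamma_0$, the full survey costs $O(\sqrt{\Gamma_0nK}\log n)$. In Line 3, each group has at most $(N+1)^b$ options, so dynamic programming over the budget finds the maximum. □

We next show that CANVASS does not overestimate its influence.

**Proposition 2.** $\mathbb E(\mathrm{Val}-f(S))_+=O(\delta)n$.

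*Proof.* Let $p_x(S)$ be the probability that $x$ is connected to $S$ in a fresh live graph. Condition on $G^-$ and the sample, so that the trials are i.i.d. Let $\rho(x,y)$ be the probability that a trial separates the points $x$ and $y$. Call a test *crowded* if the probability that its block has at most $N$ points is less than $\delta$.

Suppose that $x$ is not crowded. One of the first $J/2$ trials puts $x$ in a block of at most $N$ points, except with probability $(1-\delta)^{J/2}$. The other $J/2$ trials separate $x$ from every $y$ in that block with $\rho(x,y)>\delta^2$, except with probability $N(1-\delta^2)^{J/2}$. These failure probabilities sum to at most $\delta$. Otherwise, the group $Q$ of $x$ has at most $N$ points, and
$$p_x(S)\ge\Pr[x\in L,\ B_Q\cap L\neq\emptyset]-b\delta^2\ge\theta(x)\theta(B_Q)-\delta.$$
The last step is the inequality of Harris (1960): increasing functions of independent bits have nonnegative covariance.

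For crowded $x$, we have $p_x(S)\ge\theta(x)-\delta-e_x$. Here $e_x$ is the probability, in a fresh trial, that $x$ is large and lies in a block of more than $N$ points containing no large member of $Z$.

If $\delta K<1$, then $2T\le N$ and $e_x=0$. Otherwise, there are at most $2T/N$ blocks with more than $N$ points. Those with at most $\delta N$ large tests contain at most $2\delta T$ large tests in all. For each of the others, $Z$ misses its large tests with probability at most $\exp(-\delta^2NK/(2T))\le\delta$. Hence $\mathbb E\sum_xe_x\le3\delta T$. Together, the two cases give
$$\mathbb E\Big(\mathrm{Val}-\frac nT\sum_{\text{tests }x}p_x(S)\Big)_+=O(\delta)n.$$

Now remove the conditioning. The set $S$ occupies at most $K$ of the $2T$ positions in the sample, and there are at most $(2eT/K)^K$ choices of positions. Fix one and condition on its points. The remaining tests are independent and uniform, and each has $\mathbb E\,p_x(S)=f(S)/n$. By Hoeffding's inequality and a union bound,
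$$\frac nT\sum_xp_x(S)\le f(S)+\delta n+\frac{Kn}T$$
except with probability $(2eT/K)^Ke^{-2\delta^2T}\le\delta$. □

## 5 Theoretical analysis

Our main result is the following.

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ there is $\Gamma=\exp(\mathrm{poly}(1/\epsilon))$ such that the following holds for every undirected graph, all edge probabilities and every $1\le K\le n$. CANVASS makes at most $\Gamma\sqrt{nK}\log^3n$ queries in expectation. With probability at least $1-\epsilon$, its output satisfies*
$$f(S)\ \ge\ \hat f\ \ge\ OPT_\epsilon(G)-\epsilon n.$$
*If $K\le n/\Gamma$, its expected running time is at most $\Gamma\cdot\mathrm{poly}(n)$.*

Given Propositions 1 and 2, it remains to bound Val from below. We first show that the trials implicitly partition the whole graph into communities while cutting little weight. We then show that the groups rarely split these communities. Finally, we construct a deletion set $F$ for which $OPT(G-F)$ is not much larger than Val.

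If $M<\delta n$, then $OPT\le K+M\le2\delta n$, and $\mathrm{Val}\ge0$ suffices. So assume $M\ge\delta n$. Let $P$ be the transition matrix of the walk on $G$. It is reversible with respect to $\pi(v)=q(\partial\{v\})/(2M)$.

### Communities in an arbitrary graph

**Lemma 1.** *If $u:V\to[0,1]$ satisfies $u\ge(1-p)Pu$, then $\sum_{e=vw}q_e|u(v)-u(w)|\le\sqrt{2p}\,M$.*

*Proof.* Since $\langle1,u-Pu\rangle_\pi=0$ and $Pu-u\le p$,
$$\frac1M\sum_{e=vw}q_e(u(v)-u(w))^2=2\langle u,u-Pu\rangle_\pi=2\langle1-u,Pu-u\rangle_\pi\le2p.$$
Now apply Cauchy–Schwarz. □

The next lemma combines the entropy method for random walks (see Benjamini et al. 2015) with a theorem of Bartal (1996). That theorem says that, for any $\Delta>0$, every $n$-point metric has a random partition into parts of diameter at most $\Delta$ which separates any two points at distance $t$ with probability $O(t\log n/\Delta)$.

**Lemma 2.** *Let $\kappa\in(0,1)$ and $a=c\kappa^2/\log^3n$ for a small absolute constant $c$. For a graph $\omega$ on $V$, let $\mu_v$ be the law of the endpoint of an $a$-walk from $v$. There is a partition $\Pi(\omega)$ that cuts at most a $\kappa$ fraction of the edges of $\omega$ and has $d_{TV}(\mu_u,\mu_v)\le1/2$ whenever $u$ and $v$ share a part.*

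*Proof.* For non-isolated $u$, let $\bar\mu_u$ be the average of $\mu_v$ over its neighbors. Then $\mu_u=a\mathbf 1_u+(1-a)\bar\mu_u$. Concavity of entropy gives $\mathrm{Ent}(\bar\mu_u)\le\mathrm{Ent}(\mu_u)+a\ln n$.

Let $(u,v)$ be a uniformly random directed edge. Its endpoints have the same law, so
$$\mathbb E\,\mathrm{KL}(\mu_v\|\bar\mu_u)=\mathbb E[\mathrm{Ent}(\bar\mu_u)-\mathrm{Ent}(\mu_v)]\le a\ln n.$$
By Pinsker's inequality, $\mathbb E\,d_{TV}(\mu_u,\mu_v)\le a+\sqrt{a\ln n}$. Bartal's partition with $\Delta=1/2$ therefore cuts an expected fraction at most $\kappa$ of the edges. Fix an outcome that does so. □

The partition $\Pi(\omega)$ cuts few live edges. We also need it to rarely separate large nodes that are close in $G$, although such nodes may be far apart in $\omega$. The next two lemmas provide this.

**Lemma 3.** *For $\alpha,\delta\in(0,1/2]$ there is $\zeta=(\alpha\delta)^{O(1/\alpha)}$ with the following property. Suppose that $M\ge\delta n$, and that every edge set separating the disjoint node sets $A$ and $B$ has weight greater than $\alpha M$. Keep each edge independently with probability $\delta q_e$. Except with probability $e^{-\zeta^2M/10}$, the kept edges contain more than $\zeta M/2$ edge-disjoint paths from $A$ to $B$.*

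*Proof.* Let $r=\lceil4/\alpha\rceil$ and $y=\alpha\delta^2/(8r(r+1))$. Take a large integer $D$ and put $p=y/D$. Replace each edge $e$ by $\lfloor\delta q_e/p\rfloor\ge\delta q_e/(2p)$ parallel copies. There are at most $m=\delta M/p$ copies in total. By Menger's theorem, they contain at least $\alpha m/2$ copy-disjoint paths from $A$ to $B$. At most $\alpha m/4$ of these are longer than $r$, so at least $\alpha m/(4r)$ have a common length $t\le r$. Retain only those.

As long as some node $v$ occupies some position $j$ on between $1$ and $D-1$ paths, discard those paths. This removes at most $n(r+1)D\le\alpha m/(8r)$ paths. For each pair $(v,j)$, split the remaining paths with $v$ in position $j$ into *cells of level $j$*, each holding between $D$ and $2D$ paths. Level 0 has at least $\alpha m/(16rD)\ge M$ cells.

Keep each copy independently with probability $p$, and place a token in each cell of level 0. Level by level, each occupied cell looks at the next copies on its paths. If any are kept, it sends its token along a uniformly random kept one, into that path's next cell. A cell receiving several tokens retains one. Different cells use disjoint coins.

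An occupied cell sends its token with probability at least $1-e^{-y}\ge y/2$, and it uses any particular copy with probability at most $p$. Given the current level, a cell of the next level thus receives an expected number $z\le2Dp\le1$ of tokens. It becomes occupied with probability at least $1-e^{-z}\ge z/2$. So, in expectation, at least a $y/4$ fraction of the tokens survives each level. The expected number that reach $B$ is at least $\zeta_0M$, where $\zeta_0=(y/4)^r$. Their routes are copy-disjoint.

Let $n_e$ be the number of kept copies of $e$. Since $\Pr[n_e\ge1]\le\delta q_e$, we can couple the experiments so that $e$ is kept whenever $n_e\ge1$. Let $X$ be the size of a minimum $A$–$B$ cut among the kept edges. For $k\ge1$, the number of surviving tokens is at most $kX+\sum_e(n_e-k)_+$. Also,
$$\mathbb E(n_e-k)_+\le\mathbb E[n_e(n_e-1)]/k\le q_e/k.$$
Taking $k=2/\zeta_0$ gives $\mathbb EX\ge\zeta M$ with $\zeta=\zeta_0^2/4$.

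The edge-exposure martingale of $X$ has increments bounded by 1 and total conditional variance at most $M$. Freedman's (1975) inequality gives $\Pr[X\le\mathbb EX-x]\le\exp(-x^2/(2M+2x/3))$. Take $x=\zeta M/2$ and apply Menger's theorem. □

**Lemma 4.** *For $\alpha,\delta\in(0,1/2]$ there are $R,1/\kappa\le(\alpha\delta)^{-O(1/\alpha)}$ with the following property. If $M\ge\delta n$, then with probability at least $1-e^{-\kappa M}$ over the reserve and $\omega$, the following holds for every $U\subseteq V$ with at most $2\kappa M$ live edges in $\partial U$. The sets $L\cap U$ and $L\setminus U$ can be separated in $G$ by edges of total weight at most $\alpha M$.*

*Proof.* Condition on the edge set $\omega^-$, but not on the reserve. This determines $L$. The other edges are live independently, with probabilities $\delta q_e/(1-(1-\delta)q_e)\ge\delta q_e$.

Fix a spanning forest of $\omega^-$ on $L$. It has at most $n/R$ trees, each of which we root. The set $L\cap U$ is determined by which roots lie in $U$ and which forest edges lie in $\partial U$. So the number of possibilities is at most
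$$2^{n/R}\sum_{j\le2\kappa M}\binom nj\le2^{n/R}\kappa^{-2\kappa M}(1+\kappa)^n\le\exp\Big(M\Big[\frac1{\delta R}+2\kappa\ln\frac1\kappa+\frac\kappa\delta\Big]\Big).$$
Choose $R$ and $\kappa$ so that the bracket is at most $\zeta^2/20$.

Consider a possibility $A$ that cannot be separated from $L\setminus A$ with weight $\alpha M$. By Lemma 3, except with probability $e^{-\zeta^2M/10}$, more than $2\kappa M$ edge-disjoint live paths join $A$ to $L\setminus A$. This rules out every $U$ with $L\cap U=A$. A union bound gives failure probability at most $e^{-\zeta^2M/20}\le e^{-\kappa M}$. □

For the analysis, imagine that each trial computes anchors for all nodes of $G$. The *label* of a node is $\bot$ if it is unanchored, and otherwise the part of $\Pi(\omega)$ containing its anchor. A *community* is a maximal set of nodes whose labels agree in all $J$ trials. The communities are independent of the sample.

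**Lemma 5.** *The expected weight of edges between communities is at most $8\delta M$.*

*Proof.* Consider one trial. Choose an edge $e=vw$ with probability $q_e/M$ and orient it at random. It suffices to show that $v$ and $w$ get different labels with probability at most $8\delta/J$.

Given $L$, let $h(v)$ be the probability that a $(1/\ell)$-walk from $v$ visits $L$. Then $h\ge(1-1/\ell)Ph$, and $\hat h(v)$ estimates $h(v)$ with standard deviation at most $1/(2\sqrt\ell)$. By Lemma 1, the probability that exactly one of $v,w$ is anchored is
$$\mathbb E|\hat h(v)-\hat h(w)|\le\sqrt{2/\ell}+1/\sqrt\ell\le3\delta/J.$$

Since $M\ge\delta\Gamma_0$, except with probability $\delta/J$ the live graph has at most $2M$ edges and satisfies Lemma 4. Assume that it does. Let $U$ be the union of a uniformly random subfamily of $\Pi(\omega)$. By Lemmas 2 and 4, some edge set $D_U$ of weight at most $\alpha M$ separates $L\cap U$ from $L\setminus U$.

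If $v$ and $w$ are anchored with different labels, then $U$ separates their anchors with probability $1/2$. In that case, either $e$ or a step of one of the $2\ell$ walks from $v$ and $w$ lies in $D_U$. Both $v$ and $w$ have law $\pi$, so each step uses an edge distributed by weight, independently of $D_U$. Counting $e$, the expected number of steps is at most $2\ell^2$. This kind of disagreement therefore has probability at most $4\ell^2\alpha=4\delta/J$. □

### Recovering the communities from collisions

In a community much larger than $n/K$, walks from two given points may be unlikely to collide. We show that chains of collisions connect them anyway.

**Lemma 6.** *Let at most $2T\le n$ points have distributions $\mu_i$ on $V$. Suppose that the points are partitioned into families within which $d_{TV}(\mu_i,\mu_j)\le1/2$. Each point draws $\mathrm{Poisson}(2W)$ samples from its distribution, and blocks are formed as in TRIAL. For each family, fix a block containing the most members, and call the other members stray. The expected number of stray points is at most $20\eta T$.*

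*Proof.* Give each ordered pair in a family $\mathcal F$ weight $1/|\mathcal F|$. The number of stray points is at most the total weight of pairs in different blocks. Let each point draw samples at rate 1 during the time interval $[0,2W]$, and call a node *marked* if it is drawn by time $W$. With $m(x)=\sum_i\mu_i(x)$, nodes are marked independently with probabilities $1-e^{-Wm(x)}$.

Call $x$ *thin* if $m(x)<2\eta T/n$. Thin nodes have total $m$-mass at most $2\eta T$, so at most $8\eta T$ points put mass above $1/4$ on them. Discard the pairs that begin with such a point. Their weight is at most $8\eta T$.

For a remaining pair $(i,j)$, the measure $\nu=\min(\mu_i,\mu_j)$ puts mass at least $1/4$ on nodes that are not thin. Let $Y=\eta W\nu(\text{marked nodes})$. If some $x$ has $\eta W\nu(x)\ge1$, then $\Pr[Y<1]\le e^{-1/\eta}\le\eta$. Otherwise, $Y$ is a sum of independent variables in $[0,1]$, and
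$$\mathbb EY\ge\frac{\eta W}8\min\Big(1,\frac{2\eta WT}n\Big)\ge\frac1\eta.$$
Chebyshev's inequality then gives $\Pr[Y<1]\le4\eta$. So the pairs with $Y<1$ have expected weight at most $8\eta T$.

For $t\in[W,2W]$, let $r_i(t)$ be the $\mu_i$-mass of marked nodes belonging to blocks other than the current block of $i$. Drawing such a node merges two blocks, which happens at most $2T$ times. Hence $\mathbb E\sum_i\int r_i\le2T$.

Suppose that a pair with $Y\ge1$ is still separated at the end. At every time, each marked node is outside the block of $i$ or outside that of $j$, so $r_i+r_j\ge1/(\eta W)$. Thus $\int(r_i+r_j)\ge1/\eta$. Such pairs have total weight at most $2\eta\sum_i\int r_i$, whose expectation is at most $4\eta T$. Adding the three contributions proves the lemma. □

Condition on the sample and on all live graphs and anchors. Apply Lemma 6 to each trial, taking the anchored points of each community as a family. Lemma 2 verifies the hypothesis. From now on, a point is *stray* if it is stray in some trial. The non-stray points of a community $C$ all lie in one group, which we denote $Q(C)$.

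Call a community *spoiled* if at least a $1/(N+1)$ fraction of its points are stray. By the choice of $\eta$,
$$\mathbb E\,\#\{\text{points that are stray or in spoiled communities}\}=O(\delta)T.\tag{1}$$
An unspoiled community with a stray point has more than $N$ non-stray points. Therefore
$$\text{if $C$ is unspoiled, then $|Q(C)|>N$ or $Q(C)$ contains every point of $C$.}\tag{2}$$

### Comparing with the robust optimum

Fix $G^-$. Let $\lambda(v)$ be the weighted degree of $v$ in $G^-$, let $I_v$ indicate that $v$ is large, and put $\gamma(C)=\sum_{v\in C}\theta(v)$.

**Lemma 7.** *For every node $u$, we have $(1-\theta(u))\lambda(u)\le2R$ and $\sum_v\mathrm{Cov}(I_u,I_v)\le2R^2$.*

*Proof.* Work in $G^-$. Explore the live component $A$ of $u$ by testing edges to undiscovered nodes one at a time, stopping if $R$ nodes are found. The expected weight tested equals the expected number of successes, which is at most $R$. If $u\notin L$, then all of $\partial A$ is tested. Hence
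$$\mathbb E[(1-I_u)\,q(\partial A)]\le R.$$
When $u\notin L$ we also have $\lambda(u)\le R+q(\partial A)$, which gives the first claim.

For the second, condition on a component $A$ with $|A|<R$. The edges not touching $A$ keep their original law. Resampling the edges that touch $A$ restores the unconditional law. Each new live edge in $\partial A$ turns fewer than $R$ nodes outside $A$ from non-large to large. So the conditioning raises the expected number of non-large nodes by at most $R+Rq(\partial A)$. Averaging over such $A$ gives $\sum_v\mathrm{Cov}(1-I_u,1-I_v)\le R+R^2$. □

All these covariances are nonnegative by Harris's inequality, so $\mathrm{Var}|L\cap C|\le2R^2|C|$ for every set $C$.

Suppose that no edge leaves $C$ in some subgraph of $G^-$, and place $k$ seeds in $C$, each with $\theta\le t$. Seeds outside $L$ reach fewer than $R$ nodes each, while seeds in $L$ reach only $L\cap C$. By Harris's inequality, some seed is large with probability at most $1-(1-t)^k$. The influence of the seeds in that subgraph is therefore at most
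$$kR+\gamma(C)\big(1-(1-t)^k\big)+2R\sqrt{|C|}.\tag{3}$$

There is also a reverse inequality. For any nodes $y_1,\dots,y_k$, possibly repeated,
$$\theta(\{y_1,\dots,y_k\})\ge1-\prod_i(1-\theta(y_i))-\sum_{i<j}\mathrm{Cov}(I_{y_i},I_{y_j}).\tag{4}$$
This is a standard argument for associated variables. Put $z_i=1-I_{y_i}$. The function $\sum_{i<k}z_i-\prod_{i<k}z_i$ is nondecreasing in each $z_i$, so Harris's inequality gives $\mathrm{Cov}(\prod_{i<k}z_i,z_k)\le\sum_{i<k}\mathrm{Cov}(z_i,z_k)$. Induction on $k$ yields (4).

Our last lemma shows that the candidates find high-degree nodes, except in a region that is cheap to cut off.

**Lemma 8.** *Let $\sigma$ be the law of a candidate. There is a set $H$ with $|H|\le\delta n$ and $q(\partial H)\le3\delta M$ such that, for all $v$,*
$$\sigma(v)\ge\frac{\delta^3}4\Big(\frac1n+\pi(v)\mathbf 1[v\notin H]\Big).$$

*Proof.* We have $\sigma(v)=\delta^2/n+(1-\delta^2)(\sigma P)(v)$. Let $u=\min(1,\sigma/(\delta^3\pi))$, with $u=1$ on isolated nodes. Reversibility gives $u\ge(1-\delta^2)Pu$. By Lemma 1, some $t\in[1/2,1]$ yields a set $H=\{u<t\}$ with $q(\partial H)\le2\sqrt2\,\delta M$. Moreover, $\delta^2|H|/n\le\sigma(H)\le\delta^3$. Finally, $\sigma\ge\delta^2/n$ everywhere and $\sigma\ge\delta^3\pi/2$ outside $H$. □

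*Proof of Theorem 2.* Fix $G^-$ and the communities. Call $C$ *major* if $|C|\ge\delta n/K$. There are at most $K/\delta$ major communities.

**The deleted edges.** Let $w(v)=1/n+\lambda(v)\mathbf 1[v\notin H]/(2M)$, so that $\sigma\ge\delta^3w/4$. Sort each major community $C$ by decreasing $\theta$. Let $A_C$ be the shortest prefix with $w(A_C)\ge\delta|C|/n$, and let $t_C$ be the value of $\theta$ at its last node.

Let $A'$ be the union of these prefixes, each without its last node. Then $w(A')\le\delta$. So $|A'|\le\delta n$, and the edges of $G^-$ touching $A'\setminus H$ weigh at most $2\delta M$. Let $F$ consist of those edges, the reserve, $\partial H$, and all edges between communities. Averaging over the reserve and the trials, Lemmas 5 and 8 give
$$\mathbb E\,q(F)\le14\delta M.\tag{5}$$

**The optimum after deletion.** In $G-F$, seeds in $H\cup A'$ reach at most $2\delta n$ nodes in total. Seeds in communities that are not major reach at most $\delta n$. Every other seed lies in a major community $C$ and has $\theta\le t_C$, so (3) applies. Its error terms sum to at most $\delta n$, because $n/K\ge\Gamma_0$.

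We have $\gamma(C)\le t_C|C|+|A'\cap C|$, and $t(1-t)^b\le\delta$ for $t\in[0,1]$. So capping each community at $b$ seeds lowers the bound by at most $2\delta n$. By concavity, reducing the budget by $\lfloor\delta K\rfloor$ lowers it by at most another $\delta n$. Hence there are integers $k_C\le b$, not depending on the sample, with $\sum_C k_C\le K-\lfloor\delta K\rfloor$ and
$$OPT(G-F)\le\sum_{C\text{ major}}\gamma(C)\big(1-(1-t_C)^{k_C}\big)+O(\delta)n.\tag{6}$$

**Good seeds appear in the sample.** Declare each candidate $y$ *usable* independently with probability $\delta^3w(y)/(4\sigma(y))$. For major $C$, the number of usable candidates in $A_C$ is binomial with mean at least $\delta^{-3}/4$. It is therefore at least $b$ with probability at least $1-\delta$. Given their number, these candidates are independent, with law proportional to $w$ on $A_C$. Let $B_C$ be the first $k_C$ of them, or the empty set if there are too few. We claim that
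$$\mathbb E\big(1-(1-t_C)^{k_C}-\theta(B_C)\big)_+=O(\delta).\tag{7}$$

If a member of $B_C$ has $\theta>1-\delta$, the shortfall is at most $\delta$. Otherwise, use (4), noting that every member has $\theta\ge t_C$. By Lemma 7, a node with $\theta(v)\le1-\delta$ has $w(v)\le2R/(\delta^2n)$. Each draw thus selects it with probability at most $2R/(\delta^3|C|)$. By Lemma 7 again, each of the at most $b^2$ covariances contributes at most $4R^3/(\delta^3|C|)\le\delta^3$ in expectation. This proves (7).

**CANVASS does at least as well.** Consider a group $Q$ with $|Q|\le N$. Among the unspoiled major communities with $Q(C)=Q$, if there are any, choose one maximizing $\theta(B_C)$ and set $B_Q=B_C$. By (2), this is feasible in Line 3 of Algorithm 2. Every non-stray test $x$ in an unspoiled major community $C$ then contributes at least $\frac nT\theta(x)\theta(B_C)$ to the objective. This also holds when $|Q(C)|>N$.

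By (1), the excluded tests account for $O(\delta)n$ in expectation. The quantity $\frac nT\sum_{\text{tests }x\in C}\theta(x)$ has mean $\gamma(C)$ and standard deviation at most $\sqrt{n|C|/T}$. Over major communities, these deviations sum to at most $n\sqrt{K/(\delta T)}\le\delta n$. Together with (6) and (7), this gives
$$\mathbb E\big(OPT(G-F)-\mathrm{Val}\big)_+=O(\delta)n.\tag{8}$$

Apply Markov's inequality to (5), (8) and Proposition 2. With probability $1-O(\delta/\epsilon)\ge1-\epsilon$, we have $q(F)\le\epsilon M$ and
$$f(S)\ge\mathrm{Val}-\epsilon n/2\ge OPT(G-F)-\epsilon n\ge OPT_\epsilon(G)-\epsilon n.$$
Proposition 1 supplies the query and time bounds. □

### Isolated communities: the true optimum

We close by returning to block models. For $c>1$, let $\beta(c)$ be the positive solution of $\beta=1-e^{-c\beta}$, and let $\beta(\infty)=1$. For equal isolated communities, Wilder et al. (2018) prove a ratio of about $(1-1/e)\beta$. A survey of size about $\sqrt{nK}$ removes both factors.

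**Theorem 3.** *Fix $\xi>0$ and $c\in(1,\infty]$. There is $\epsilon>0$ such that the following holds in $\mathrm{SBM}(K,s,d)$ as $n\to\infty$ with $d/\log n\to\infty$ and $qd\to c$. With probability at least $1-\xi-o(1)$, CANVASS returns $S$ with $f(S)\ge(1-\xi)OPT$.*

*Proof.* By Theorem 2, it suffices to prove two statements with high probability: $OPT\le(\beta(c)^2+o(1))n$, and $OPT_\epsilon/n$ is arbitrarily close to $\beta(c)^2$ for small $\epsilon$. The case $c=\infty$ follows from large finite $c$, using monotonicity in $q$ and $OPT\le n$. So let $c<\infty$. In this proof, $\delta$ and $R$ are unrelated to the algorithm's parameters.

Fix a small $\delta>0$. With high probability, all degrees are $(1+o(1))d$ and every community is $\delta$-expanding, as in Theorem 1. Fix such a graph. For fixed $R$, exploring up to $R$ nodes shows that each node's live component reaches size $R$ with probability $\beta_R(c)+o(1)$. Here $\beta_R(c)$ is the probability that a Poisson$(c)$ branching process has at least $R$ individuals, and it decreases to $\beta(c)$.

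Apply (3) with an empty reserve and use $1-(1-t)^k\le kt$. This gives $OPT\le(\beta_R(c)^2+o(1))n$. Letting $R$ grow proves the first statement.

Now take $R$ from Lemma 4 with $\alpha=\delta/10$, and let $\epsilon$ be small in terms of $R$, $\delta$ and $c$. Delete any $\epsilon$ fraction of the edges. At least a $1-\sqrt\epsilon$ fraction of the communities lose at most $\sqrt\epsilon\,ds$ edges. Consider one of them.

Before deletion, and averaging over the reserve, each node is large with probability at least $\beta((1-\delta)c)-o(1)$. Deleting one live edge removes at most $2R$ nodes from $L$. So after deletion,
$$\mathbb E|L|\ge\big(\beta((1-\delta)c)-2\delta\big)s.$$

Apply Lemma 4 to what remains of this community. Every split with both sides of size at least $\delta s$ is still crossed by more than an $\alpha$ fraction of its weight. Hence, with probability $1-o(1)$, every union $U$ of live components has $\min(|L\cap U|,|L\setminus U|)<\delta s$. The largest live component then has size $X\ge|L|-3\delta s$. A uniformly random seed in the community has expected influence at least
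$$\mathbb E[X^2]/s\ge\big(\beta((1-\delta)c)-6\delta\big)^2s.$$
Place one seed in each community. Since $\beta$ is continuous, choosing $\delta$ and then $\epsilon$ small proves the second statement. □

For $q=1$, $d=\log^2n$ and $2\le K\le n^{0.99}$, Theorems 1 and 3 apply to the same instances. On these instances, the number of queries needed to approach the true optimum is $\sqrt{nK}$, up to polylogarithmic factors.
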